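# Sharp Oracle Inequalities for Covariance-engaged Classification of Sets

Claude

*Autonomous unpublished manuscript*

*Abstract:* In set classification, one label is assigned to a whole set of observations. Ren, Jung and Qiao bounded the excess risk of their CLIPS classifier for two $p$-variate normal classes whose discriminant has $s_l$ linear and $s_q$ quadratic terms. We replace that bound by exact asymptotics. Let $N$ be the number of training sets, $\pi_1,\pi_2$ the class probabilities, and $H=s_l\log(p/s_l)+s_q\log(p^2/s_q)$. For large sets, we show that learning the discriminant costs as much as lowering the squared separation of the classes by $2H/(N\pi_1\pi_2)$. For sets of any common size, including single observations, we show that the minimax excess risk is $(1+o(1))\sqrt{H/(\pi N)}$ when $H=o(N)$. The lower bounds match both constants as $s_l+s_q\to\infty$. No margin condition or $\ell_1$ bound on the precision matrices is needed. The optimal classifiers are computationally expensive, but a new intercept already gives CLIPS a faster rate.

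## 1. Introduction

A classifier usually labels one observation at a time. In some applications, however, the label belongs to an object that has been measured many times. A tissue sample, for example, is diagnosed from the images of many nuclei (Jung and Qiao, 2014). A set of observations reveals second moments as well as means, and both can be used to predict its label.

Ren, Jung and Qiao (2022), henceforth RJQ, developed a theory of this problem for normal classes with a sparse discriminant. Their main result, Theorem 6, is an oracle inequality for the covariance-engaged linear programming set (CLIPS) classifier. With $N$ training sets of mean size $m_0$, it requires $N\gtrsim m_0(s_q^2+s_l)\log p$. For large sets, its bound on the excess risk is at least of order $(s_q+\sqrt{s_l})\sqrt{m_0\log p/N}$; see Remark 2. It is not accompanied by a lower bound.

More is known for single observations. When the discriminant has a bounded density near zero, Cai and Zhang (2021) obtained the minimax rate $(s_l+s_q)\log p/N$ up to a factor $\log^2N$. Abramovich and Grinshtein (2019) obtained square-root rates for sparse logistic classification without a margin condition. Ingster, Pouet and Tsybakov (2009) and Wang, Wu and Yao (2021) located boundaries for consistent classification, and Gerber and Polyanskiy (2022) studied the sample complexity of classifying a batch. These results do not give the leading constant of the excess risk. Such constants are known for squared error in sparse regression with isotropic design (Su and Candès, 2016; Guo et al., 2024).

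In this work we determine the leading constant for set classification with unknown, unequal and possibly dense covariance matrices. Section 2 gives the model and Section 3 constructs the classifiers. In Section 4, Theorem 1 is a sharp oracle inequality for large sets that needs only $H=O(N)$, and Theorem 2 shows that no classifier improves on it. Theorem 3 gives the exact worst-case excess risk for every set size. Proofs are in the supplementary materials at the end.

Our estimator is a progressive mixture (Yang and Barron, 1999; Catoni, 2004) over sparsity patterns (Rigollet and Tsybakov, 2012). It combines the second-order update of Wintenberger (2017) with the pairwise likelihood score of Liang and Qin (2000). Adding a decision-dependent term to the update is in the spirit of Zhang (2022). The lower bounds use a standard block prior and adapt the area argument of Reeves, Xu and Zadik (2019).

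## 2. Set Classification

The training sample consists of $N$ independent copies of a labelled set $(\mathcal X,\mathcal Y)$, and the testing set is a further copy. The label equals $k\in\{1,2\}$ with probability $\pi_k$. The size $M$ is independent of the label and has mean $m_0$. Given both, the members $X_1,\dots,X_M$ of $\mathcal X$ are independent with density $f_k$, that of $N_p(\mu_k,\Sigma_k)$. Write
$$n=Nm_0,\qquad \ell=\log(\pi_1/\pi_2),\qquad \omega=\mathbb E\sqrt{M/m_0}.$$
A subscript $k$ on a moment refers to Class $k$. An unsubscripted $\pi$ is the usual constant.

### 2.1 Covariance-engaged Set Classifiers

Put $\beta=\Sigma_1^{-1}\mu_1-\Sigma_2^{-1}\mu_2$ and $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$. Let $t(x)$ be the vector of all monomials $x_j$ and $x_jx_k$, $j\le k$, and let $q_w(x)=w^\top t(x)$. Define $\beta_0$ and the coefficient vector $\gamma$ by
$$\log\{f_1(x)/f_2(x)\}=\beta_0+\beta^\top x+x^\top\nabla x/2=\beta_0+q_\gamma(x).$$
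The Bayes rule $\phi_B$ chooses Class 1 when
$$G=\ell+\sum_{j=1}^M\{\beta_0+q_\gamma(X_j)\}$$
is positive. Any other real score defines a classifier in the same way.

All limits are taken as $N\to\infty$, and $p,s_l,s_q$ and the law of $M$ may vary with $N$. The first three conditions are those of RJQ.

**Condition 1.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[C_e^{-1},C_e]$ for a constant $C_e>1$.

**Condition 2.** $c_mm_0\le M\le C_mm_0$ for positive constants $c_m,C_m$.

**Condition 3.** $\min(\pi_1,\pi_2)\ge C_\pi$ for a constant $C_\pi\in(0,1/2)$.

**Condition 4.** $\|\mu_1\|,\|\mu_2\|\le C_\mu$ for a constant $C_\mu>0$. The vector $\beta$ has at most $s_l$ nonzero entries, and $\nabla$ has at most $s_q$ nonzero entries on or above the diagonal. Here $1\le s_l=o(p)$ and $0\le s_q=o(p^2)$.

Let $\Theta$ be the set of all $(\pi_1,\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ satisfying Conditions 1, 3 and 4. RJQ count both triangles of $\nabla$, which changes $s_q$ by at most a factor of two. Put
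$$s=s_l+s_q,\qquad H=s_l\log(p/s_l)+s_q\log(p^2/s_q),$$
omitting the last term if $s_q=0$. Then $H/s\to\infty$.

We use the inner product $\langle u,w\rangle_*=\operatorname{Cov}_1(q_u,q_w)$ and its norm $\|\cdot\|_*$. For symmetric $B$, the variance of $b^\top X+X^\top BX$ in Class $k$ is $\|\Sigma_k^{1/2}(b+2B\mu_k)\|^2+2\operatorname{tr}\{(B\Sigma_k)^2\}$. Hence
$$c_*\|w\|^2\le\operatorname{Var}_k(q_w)\le c_*^{-1}\|w\|^2,\tag{2.1}$$
where $c_*>0$ depends only on $C_e$ and $C_\mu$.

### 2.2 Bayes Risk

Let $R(\phi)$ be the error probability of $\phi$ given the training sample, and let $R_B=R(\phi_B)$. The excess risk is the following expectation over the testing set:
$$\mathcal E(\phi)=R(\phi)-R_B=\mathbb E\big[|\tanh(G/2)|\,1\{\phi\ne\phi_B\}\big].\tag{2.2}$$

Let $\Phi$ and $\varphi$ be the standard normal distribution and density functions. For two unit-variance normal laws whose means differ by $\sqrt x$, the Bayes risk is
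$$\Psi(x)=\pi_1\Phi\Big(-\frac{\sqrt x}2-\frac\ell{\sqrt x}\Big)+\pi_2\Phi\Big(-\frac{\sqrt x}2+\frac\ell{\sqrt x}\Big),\qquad\Psi(0)=\min(\pi_1,\pi_2).$$
Its derivative is
$$\Psi'(x)=-\frac{\pi_1}{2\sqrt x}\,\varphi\Big(\frac{\sqrt x}2+\frac\ell{\sqrt x}\Big)=-\sqrt{\frac{\pi_1\pi_2}{8\pi x}}\;e^{-x/8-\ell^2/(2x)}.\tag{2.3}$$
Put $\bar\Psi(x)=\mathbb E\Psi(xM/m_0)$. Our results are stated in terms of the separation $\Delta$ of the classes at the level of sets, and three related quantities:
$$\Delta^2=m_0\|\gamma\|_*^2,\qquad r^2=\frac{2H}{N\pi_1\pi_2},\qquad\tau=\frac{r^2}{\Delta+r},$$
$$\mathcal B=\bar\Psi\big((\Delta^2-r^2)_+\big)-\bar\Psi(\Delta^2).\tag{2.4}$$
By (2.3), $\mathcal B\lesssim\tau$ always, and $\mathcal B\asymp\tau$ when $r+|\ell|\lesssim\Delta\lesssim1$.

## 3. Methodologies

The procedures use a fraction $\epsilon$, a radius $\rho$ and a number of rounds $T$, specified in Sections 3.2 and 3.3. Divide the training sets into four groups. Groups I, III and IV receive $\lceil\epsilon N\rceil$ sets each, and Group II receives the rest.

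Let $\hat\ell$ be the log ratio of the numbers of Class 1 and Class 2 sets in Group I. Let $\mathcal P$ be the Euclidean projection onto $\{w:\|w\|\le\rho\}$. If a step is undefined for lack of observations, the classifier returns Class 1.

### 3.1 Sequential Aggregation

Call a collection $S$ of $s_l$ linear and $s_q$ quadratic monomials admissible. There are at most $e^{H+s}$ such collections, and each involves at most $2s$ variables.

Using Group I and only those variables, compute the class means and the unbiased multiples of the inverse sample covariance matrices. Substitute them in the formulas for $\beta$ and $\nabla$, and keep the coefficients indexed by $S$. Call the result $\tilde\gamma^S$. The candidates for $\gamma$ are
$$\mathcal P(\tilde\gamma^S+n^{-1/2}k),\qquad S\text{ admissible},\quad k\in\mathbb Z^S.$$
Their initial weights $\Pi_0$ are proportional to $\prod_{j\in S}(1+|k_j|)^{-2}$ and sum to one.

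Suppose Group II has $n_k$ observations from Class $k$. Form $T$ disjoint batches, each with $a=\lfloor n_1/T\rfloor$ observations $X_j$ from Class 1 and $b=\lfloor n_2/T\rfloor$ observations $X'_l$ from Class 2. Put $\kappa=ab/(a+b)$ and $h(y)=2/(1+e^y)$. The $i$th batch gives
$$D_i(w)=\frac1{ab}\sum_{j,l}\{t(X_j)-t(X_l')\}\,h\{q_w(X_j)-q_w(X_l')\}.$$
For $i=1,\dots,T$, let $w_i$ be the $\Pi_{i-1}$-weighted average of the candidates, and set
$$z_i(w)=(w-w_i)^\top\{\kappa D_i(w_i)+\zeta_i\},\qquad
\Pi_i(w)=\Pi_{i-1}(w)\exp\Big\{z_i(w)-\frac{1+\epsilon}2z_i(w)^2\Big\}.\tag{3.1}$$
The vectors $\zeta_i$ are specified below.

### 3.2 A Classifier for Large Sets

Fix an upper bound $A$ on $\Delta$, and take
$$\epsilon=1/\log\min(H/s,m_0),\qquad\rho=A/\sqrt{c_*m_0},\qquad T=\lceil N\sqrt{m_0}\rceil,\qquad\zeta_i=0.$$
Let $\hat w=T^{-1}\sum_iw_i$, and let $u$ be a unit vector with $\hat w=\|\hat w\|u$.

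We correct the length of $\hat w$ by one Newton step. Form as many disjoint pairs $(X,X')$ as possible in Group III, with $X$ from Class 1 and $X'$ from Class 2. Write $W_w=q_w(X)-q_w(X')$. Let $\hat d$ and $\hat v$ be the averages of $W_uh(W_{\hat w})$ and $W_u^2/2$ over the pairs, and put
$$\tilde w=\mathcal P\big\{\hat w+u\,\hat d/\max(\hat v,c_*)\big\}.$$
Let $\hat c$ be the logarithm of the average of $e^{-q_{\tilde w}(X)}$ over the Class 1 observations of Group IV. The classifier $\hat\phi$ uses the score
$$\hat G=\hat\ell+\sum_{j=1}^M\{\hat c+q_{\tilde w}(X_j)\}.\tag{3.2}$$

### 3.3 A Classifier for Sets of Any Size

Put $\psi=H/N$, and take
$$\epsilon=1/\log\min(H/s,1/\psi),\quad\rho=\psi^{1/3}/\sqrt{m_0},\quad T=\lceil\sqrt{NH}\rceil,\quad\Lambda=\sqrt{\pi NH}/(2\omega).$$
Discard the labels in Group III and form $T$ disjoint batches of $B+1=\lfloor\epsilon N/T\rfloor$ sets. In batch $i$, let $\bar t_i$ be the average of $t(X)$ over the observations in the first $B$ sets, and let $\mathcal X_i'$ be the last set. Run (3.1) with
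$$F_i=\sum_{X\in\mathcal X_i'}\{t(X)-\bar t_i\},\qquad\sigma_i=\operatorname{sign}(\hat\ell+w_i^\top F_i),\qquad\zeta_i=-\frac\Lambda T\sigma_iF_i,$$
where $\operatorname{sign}(0)=-1$. Draw $I$ uniformly from $\{1,\dots,T\}$, and let $\phi'$ use the score $\hat\ell+\sum_jw_I^\top\{t(X_j)-\bar t_I\}$.

Let $\phi''$ minimize the number of misclassified Group II sets among the scores $c_1+c_2M+\sum_jq_w(X_j)$ with $w$ supported on an admissible collection. The classifier $\check\phi$ is whichever of $\phi'$ and $\phi''$ makes fewer errors on Group IV.

## 4. Theoretical Properties

Conditions 1–4 are assumed throughout. We begin with the oracle inequality.

**Theorem 1.** *Suppose that $m_0\to\infty$ and $H=O(N)$, and fix $A>0$. Uniformly over the parameters in $\Theta$ with $\Delta\le A$,*
$$\mathbb E\big[R(\hat\phi)-R_B-\mathcal B\big]_+=o(\tau).$$
*In particular,*
$$\mathbb ER(\hat\phi)\le R_B+\bar\Psi\Big(\Big(\Delta^2-\frac{2H}{N\pi_1\pi_2}\Big)_+\Big)-\bar\Psi(\Delta^2)+o(\tau).$$

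The term $\mathcal B$ is unavoidable at every separation and for every pair of class probabilities.

**Theorem 2.** *Suppose that $m_0\to\infty$, $H=O(N)$ and $s\to\infty$. Take any sequences $\pi_1\in[C_\pi,1-C_\pi]$ and $\Delta_N\in(0,A]$, and any sequence of classifiers $\phi$. There are parameters in $\Theta$ with this $\pi_1$ and with $\Delta/\Delta_N\to1$ for which*
$$\mathbb ER(\phi)\ge R_B+\mathcal B-o(\tau).$$

**Remark 1.** Let $M\equiv m_0$ and $\pi_1=1/2$. If $H/N=o(\Delta^2)$, the optimal excess risk is
$$(2+o(1))\,\frac{\varphi(\Delta/2)}{\Delta}\,\frac HN.$$
If $H\asymp N$, the optimal error probability is $\Phi\{-\tfrac12(\Delta^2-8H/N)_+^{1/2}\}+o(1)$. In that regime, $N=8H/\Delta^2$ is the threshold for doing better than a random guess.

**Remark 2.** Theorem 6 of RJQ bounds the excess risk of CLIPS by $C(\kappa_Nd_N+p^{-L})$ with probability $1-O(p^{-L})$. Here $\kappa_N\gtrsim(s_q+\sqrt{s_l})\sqrt{\log p/n}$, and $d_N$ bounds the conditional densities of $G/M$ on a fixed neighbourhood of zero. They assume that $\mathbb E\operatorname{Var}(\mathcal Y\mid\mathcal X)\ge c$ and that $\kappa_Nm_0$ is small.

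These assumptions imply our bounds on $H$ and $\Delta$. The second gives $H\lesssim N/m_0$. The first gives $R_B\ge c$, so their Theorem 1 bounds $m_0(\|\nabla\|_F^2+\|\mu_1-\mu_2\|^2)$. This bounds $\Delta$, because $\beta=\Sigma_1^{-1}(\mu_1-\mu_2)-\nabla\mu_2$.

Since $\operatorname{Var}(\mathcal Y\mid\mathcal X)\le e^{-|G|}$, the first assumption also gives $\mathrm{pr}(|G|\le C)\ge c/2$. Thus $d_N\gtrsim m_0$ for large $m_0$, and
$$\kappa_Nd_N\gtrsim(s_q+\sqrt{s_l})\sqrt{m_0\log p/N}\gtrsim\sqrt{m_0}\,r.$$
The bound of Theorem 1 is $O\{\min(r,r^2/\Delta)\}$. It is smaller by a factor of order at least $\sqrt{m_0}$, and by a further factor $\sqrt{N/H}$ when $\Delta\asymp1$.

The next result restricts neither the set size nor the separation.

**Theorem 3.** *Suppose that $H=o(N)$, and let $m_0\ge1$ be arbitrary. Then $\sup_\Theta\mathbb E\mathcal E(\check\phi)\le(1+o(1))\,\omega\sqrt{H/(\pi N)}$. If also $s\to\infty$, then*
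$$\inf_\phi\sup_\Theta\{\mathbb ER(\phi)-R_B\}=(1+o(1))\;\omega\,\sqrt{\frac{s_l\log(p/s_l)+s_q\log(p^2/s_q)}{\pi N}}.$$

**Remark 3.** For sets of a common size, $\omega=1$. The minimax excess risk then does not depend on $m_0$, even in its leading constant. Larger sets help for a given pair of classes because they increase $\Delta$, but they leave the worst case unchanged. The choice $M\equiv1$ gives the exact constant for sparse quadratic discriminant analysis without a margin condition.

Much of the gain in rate is available by linear programming.

**Proposition 1.** *Suppose that $\Delta\le A$, that $m_0$ exceeds a large constant, and that $(\log p)/N$ is below a small constant. As in RJQ, let the matrix $\ell_1$ norms of $\Sigma_k^{-1}$ and the norms $\|\Sigma_k^{-1}\mu_k\|_1$ be bounded. Compute the CLIPS estimates of $\beta$ and $\nabla$ on half of the sets, with tuning parameters of order $\sqrt{\log p/n}$ as in their Theorems 3 and 4. Let $\tilde w$ be the projection of the resulting coefficient vector onto the ball of Section 3.2. Compute $\hat\ell$ and $\hat c$ on the other half. For any fixed $L>0$, the score (3.2) then has expected excess risk at most*
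$$C\min\Big\{\sqrt{\frac{s\log p}N},\ \frac{s\log p}{N\Delta}\Big\}+Cp^{-L}.$$

**Remark 4.** The classifiers $\hat\phi$ and $\check\phi$ use $s_l$ and $s_q$ and enumerate supports. We do not know whether the sharp constants can be attained in polynomial time. Our guarantees hold in expectation, rather than with probability $1-O(p^{-L})$. For bounded $m_0$ we determine the worst-case constant, but not the constant at a fixed separation.

## Supplementary Materials

### S1. Preliminaries

Constants $c,C$ depend only on the constants in the assumptions. We use two facts about a nonzero polynomial $Q$ of degree at most two in a Gaussian vector:
$$\|Q\|_{L_j}\le(j-1)\|Q\|_{L_2}\quad(j\ge2),\qquad\mathrm{pr}(|Q|\le x\|Q\|_{L_2})\le C\sqrt x.\tag{S.1}$$
They are hypercontractivity (Janson, 1997, Theorem 5.10) and the inequality of Carbery and Wright (2001).

Let $K(w)=\log\mathbb E_1\exp(\mathbb E_1q_w-q_w)$. For $\|w\|\le c$, the density proportional to $f_1e^{-q_w}$ is normal, with bounded mean and with eigenvalues bounded above and below. The third derivative of $K$ is, up to sign, a third central moment under this density. By (2.1) and (S.1), it is a bounded trilinear form. Thus $K(w)-\|w\|_*^2/2$ is $O(\|w\|^3)$ and has gradient $O(\|w\|^2)$.

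Since $f_2\propto f_1e^{-q_\gamma}$, for $\|\gamma\|\le c$ we obtain
$$\begin{gathered}\beta_0+\mathbb E_1q_\gamma=K(\gamma),\qquad|\mathbb E_1q_u-\mathbb E_2q_u|\le C\|u\|\|\gamma\|,\\|\operatorname{Cov}_2(q_u,q_w)-\langle u,w\rangle_*|\le C\|u\|\|w\|\|\gamma\|.\end{gathered}\tag{S.2}$$

By (2.3), $\bar\Psi(x)$ is Lipschitz in $\sqrt x$. Treating $\Delta\le2r$ and $\Delta>2r$ separately gives, for $0\le y\le2r^2$,
$$\big|\bar\Psi((\Delta^2-y)_+)-\bar\Psi((\Delta^2-r^2)_+)\big|\le C\tau\,|y/r^2-1|^{1/2}.\tag{S.3}$$

The following inequality replaces the central limit theorem when sets are small. Its proof integrates along the curve on which the characteristic exponent is real, a device from the theory of Rogers functions (Kwaśnicki, 2013).

**Lemma 1.** *If $Q$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb E|Q-\mathbb EQ|\le\{(2/\pi)\operatorname{Var}Q\}^{1/2}$.*

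*Proof.* Assume that $Q$ has mean zero and variance one. Diagonalize it as
$$Q=\sum_j\{\lambda_j(Z_j^2-1)+b_jZ_j\},\tag{S.4}$$
with independent standard normal $Z_j$. Then
$$\log\mathbb Ee^{\mathrm iuQ}=-\frac{u^2}2\sum_j\Big\{\int_0^1\frac{4\lambda_j^2x\,dx}{1-2\mathrm i\lambda_jxu}+\frac{b_j^2}{1-2\mathrm i\lambda_ju}\Big\}=-\frac{u^2}2\int\frac{\nu(da)}{1-\mathrm iau},\tag{S.5}$$
where $\nu$ is a probability measure on $\{|a|\le2\max_j|\lambda_j|\}$. For $\eta>0$, put
$$g(z)=\int\frac{\nu(da)}{z+\eta-\mathrm ia},\qquad k(z)=\frac{g(z)}{2z},\qquad J_\eta=\int_0^\infty(1-e^{-k(z)})\,dz.$$
For real $z>0$ we have $\operatorname{Re}k\ge0$ and $|k|\le1/(2z^2)$. Use $|x|=(2/\pi)\int_0^\infty(1-\cos ux)u^{-2}du$ and substitute $z=1/u$. Dominated convergence gives $\mathbb E|Q|=(2/\pi)\lim_{\eta\to0}\operatorname{Re}J_\eta$.

On the closed right half-plane, $g$ is analytic and bounded, and $\operatorname{Re}g>0$. For $y>0$ and $x\in[0,1]$, the function $2yz-(1-x)g(z)-x$ therefore has no zero on the imaginary axis or on large semicircles. By the argument principle, $2yz=g(z)$ has exactly one root $z(y)$ with positive real part. The root is simple, hence smooth in $y$. Taking real parts gives $2y\operatorname{Re}z\le1/\operatorname{Re}z$, so
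$$\operatorname{Re}z(y)\le(2y)^{-1/2}.$$

We move the path of integration to this curve. As $y\to0$, we have $|z(y)|\to\infty$, because $g$ has no zeros. The integrand is $O(|z|^{-2})$ there, and $yz(y)=g(z(y))/2\to0$.

As $y\to\infty$, we have $z(y)\to0$ and $\arg z(y)\to\arg g(0)\in(-\pi/2,\pi/2)$. On the arc from $|z(y)|$ to $z(y)$ we then have $\operatorname{Re}k\ge0$, so the integrand is bounded by 2.

Both connecting arcs are therefore negligible. Since $k(z(y))=y$, Cauchy's theorem and integration by parts give
$$J_\eta=-\int_0^\infty(1-e^{-y})z'(y)\,dy=\int_0^\infty e^{-y}z(y)\,dy.$$
Hence $\operatorname{Re}J_\eta\le\int_0^\infty e^{-y}(2y)^{-1/2}dy=\sqrt{\pi/2}$. ∎

### S2. The Risk of a Fixed Score

The excess risk can be much smaller than the error in a Berry–Esseen bound. We therefore need a normal approximation on the scale of the excess risk itself.

**Lemma 2.** *Condition on $M=m\ge12$. Let $\hat G=c_1+\sum_jq_w(X_j)$ have fixed coefficients and excess risk $\mathcal E_m$. Put $V=G-\hat G$, $x=\operatorname{Var}_1G$ and $y=\operatorname{Var}_1V$.*

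*(a) With $\sigma^2=\max_k\mathbb E_kV^2$, we have $\mathcal E_m\le C\min(\sigma,\sigma^2/\sqrt x)$.*

*(b) Along a sequence with $m\to\infty$ and $x,r=O(1)$, suppose that*
$$y=O(r^2),\qquad\mathbb E_1V=y/2+o(r),\qquad\operatorname{Cov}_1(V,\hat G)=o(r)(\operatorname{Var}_1\hat G)^{1/2}.$$
*Then $\mathcal E_m=\Psi((x-y)_+)-\Psi(x)+o\{r^2/(\sqrt x+r)\}$.*

*Proof.* For any $Q$ of the form (S.4),
$$|\mathbb Ee^{\mathrm iuQ}|^{-4}=\prod_j(1+4\lambda_j^2u^2)\exp\Big(\frac{2b_j^2u^2}{1+4\lambda_j^2u^2}\Big)\ge1+2u^2\operatorname{Var}Q.$$
A sum $Q'$ of at least four independent copies of $Q$ therefore satisfies
$$|\mathbb Ee^{\mathrm iuQ'}|\le(1+u^2\operatorname{Var}Q'/2)^{-1}.\tag{S.6}$$
In particular, its density is at most $(\operatorname{Var}Q')^{-1/2}$.

(a) The two rules differ only if $|G|\le|V|$. By (2.2), $\mathcal E_m\le\mathbb E[|G|1\{|G|\le|V|\}]\le\sigma$.

Within each class, split the set into halves and write $V=V_1+V_2$ accordingly, sharing the mean equally. Then
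$$|G|1\{|G|\le|V|\}\le\sum_{i=1}^22|V_i|1\{|G|\le2|V_i|\}.$$
Given half $i$, the density of $G$ is at most $C/\sqrt x$. This proves the second bound.

(b) We have
$$\mathcal E_m=\pi_1\mathbb E_1\big[(1-e^{-G})(1\{G>0\}-1\{\hat G>0\})\big].\tag{S.7}$$
Since $\|\gamma\|\to0$, (S.2) gives $\mathbb E_1G=\ell+x/2+o(x)$. The central limit theorems below follow from Lyapunov's condition and (S.1). By passing to subsequences, it suffices to treat two cases.

*Case 1: $\sqrt x=O(r)$.* We may assume that $\pi_1$ converges and that
$$r\to r_0,\qquad\ell/r\to l\in[-\infty,\infty],\qquad\operatorname{Var}_1\hat G/r^2\to a^2,\qquad y/r^2\to b^2,$$
with $a,b\ge0$. Then $x/r^2\to a^2+b^2$.

Under both classes, $G-\ell$ and $V$ are $O(r)$ in $L_2$. If $l$ is infinite, then $\mathrm{pr}(|G|\le|V|)\to0$, and so $\mathcal E_m=o(r)$. By (2.3), $\Psi(0)-\Psi(x)=o(r)$ as well, which proves the claim.

Let $l$ be finite. Let $Z$ be $\hat G$ standardized under Class 1, or an independent standard normal variable if $\hat G$ is constant. Under Class 1, $(Z,G/r)$ converges in law to $(Z_1,G_\infty)$, where
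$$G_\infty=l+r_0(a^2+b^2)/2+aZ_1+bZ_2$$
and $Z_1,Z_2$ are independent standard normal. The event $\{\hat G>0\}$ has the form $\{Z>z\}$, and we may assume $z\to z_\infty\in[-\infty,\infty]$. Unless $a=l=0$, we have $z_\infty=-(l+r_0a^2/2)/a$, interpreted as infinite when $a=0$.

The variable $e^{\ell-G}$ has mean one and second moment $\exp[m\{K(2\gamma)-2K(\gamma)\}]=1+O(r^2)$. So $(1-e^{-G})/r$ is bounded in $L_2$, and (S.7) gives
$$\mathcal E_m/r\to\pi_1\mathbb E\big[\chi(G_\infty)(1\{G_\infty>0\}-1\{Z_1>z_\infty\})\big].$$
Here $\chi(v)=(1-e^{-r_0v})/r_0$, read as $v$ when $r_0=0$. If $a=l=0$, then $\chi(G_\infty)$ is centred and independent of $Z_1$, so $z_\infty$ does not matter. The limit thus depends only on $\pi_1,r_0,l,a,b$.

Now consider two independent unit-variance normal coordinates with squared mean shifts $(x-y)_+$ and $\min(x,y)$. The same computation, with the same limits, applies to the posterior log odds given the first coordinate. That score has excess risk exactly $\Psi((x-y)_+)-\Psi(x)$, which proves the claim.

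*Case 2: $\eta=r/\sqrt x\to0$.* Here $r\to0$ and $\|V\|_{L_2}=O(r)$. The density bound gives $\mathrm{pr}(|G|\le|V|)\to0$. By (S.1) and Hölder's inequality, replacing $1-e^{-G}$ by $G$ in (S.7) costs at most $\mathbb E_1[V^2e^{|V|}1\{|G|\le|V|\}]=o(r^2)$.

Put $U=G/\sqrt x$, $W=V/r$ and $L(z)=\mathbb E_1(U-zW)_+$. Then
$$\mathcal E_m=\pi_1\sqrt x\{L(0)-L(\eta)+\eta L'(\eta)\}+o(r^2)=\pi_1\sqrt x\int_0^\eta zL''(z)\,dz+o(r^2).$$
Differentiating the Fourier formula for the absolute value used in Lemma 1 gives
$$L''(z)=\frac1{2\pi}\int_{\mathbb R}\mathbb E_1[W^2e^{\mathrm iu(U-zW)}]\,du.$$
To justify this, split the set into thirds and write $W=W_1+W_2+W_3$. Each product $W_iW_j$ is independent of at least one third. Hence (S.6) bounds the integrand by $C/(1+u^2)$, uniformly for $z\in[0,\eta]$.

Since $\operatorname{Cov}_1(U,W)\to0$ and $\mathbb E_1W\to0$, the pair $(U-\mathbb E_1U,W)$ is asymptotically normal with independent centred components. Dominated convergence gives $L''(z)=(y/r^2)\varphi(\mathbb E_1U)+o(1)$, uniformly on $[0,\eta]$. Therefore $\mathcal E_m=-y\Psi'(x)+o(r^2/\sqrt x)$.

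Finally, $y/x\to0$, and by (2.3) the function $\sqrt x\,\Psi'(x)$ is Lipschitz in $\log x$, uniformly in $\ell$. So $-y\Psi'(x)=\Psi(x-y)-\Psi(x)+o(r^2/\sqrt x)$. ∎

### S3. Accuracy of the Aggregation

Both choices of $\epsilon$ satisfy $\epsilon^jH/s\to\infty$ for every fixed $j$. Let $\mathcal A$ be the event that, in each group and class, the numbers of sets and of observations are within a factor $1\pm\epsilon$ of their means. For the classifier of Section 3.3, impose this only on Groups I and II. Chebyshev's inequality gives
$$\mathrm{pr}(\mathcal A^c)\le C/(\epsilon^3N)=o(H/N).$$
This is negligible in Theorems 1 and 3, so all expectations in Sections S3–S5 are restricted to $\mathcal A$.

In this section we condition on the labels and sizes in Groups I and II. Let $\mathcal F_i$ be generated by Group I and the first $i$ rounds. Both procedures satisfy
$$\kappa\to\infty,\qquad\kappa T=(1+o(1))n\pi_1\pi_2,\qquad\delta:=\rho\sqrt\kappa+\sqrt{H/T}=o(\epsilon).$$
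Indeed, $\delta=O(m_0^{-1/4})$ in Section 3.2 and $\delta=O(\psi^{1/12})$ in Section 3.3.

**Lemma 3.** *Suppose that $\|\gamma\|\le\rho$ and that, given $\mathcal F_{i-1}$, $\|u^\top\zeta_i\|_{L_4}\le C\sqrt{\kappa H/T}\,\|u\|$ for all $u$. Put $e_i=\gamma-w_i$ and $U=(\kappa/2)\sum_i\|e_i\|_*^2$. Then*
$$\mathbb E\Big\{(1-C\epsilon)U+\sum_ie_i^\top\zeta_i\Big\}\le H+o(H).\tag{S.8}$$
*If all $\zeta_i=0$, then also $\mathbb E(U-H)_+=o(H)$.*

*Proof. Step 1: a good candidate.* Let the admissible collection $S$ contain the support of $\gamma$. Then $f_1/f_2$ depends only on the variables in $S$, so it equals the ratio of their marginal densities. Thus $\tilde\gamma^S$ estimates $\gamma$.

If $W$ is a standard Wishart matrix of order $j$ with $\nu>j+3$ degrees of freedom, then $(\nu-j-1)W^{-1}$ has mean $I$ and entries of variance at most $2/(\nu-j-3)$ (von Rosen, 1988). Here $j\le2s=o(\epsilon n)$. By orthogonal invariance, each precision estimate satisfies
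$$\mathbb E\{u^\top(\hat\Omega-\Omega)v\}^2\le C\|u\|^2\|v\|^2/(\epsilon n).$$
The sample mean is independent of $\hat\Omega$, has covariance $O\{1/(\epsilon n)\}$, and has bounded expected squared norm. Consequently $\mathbb E(\tilde\gamma^S_j-\gamma_j)^2\le C/(\epsilon n)$ for each $j\in S$.

Round $\sqrt n(\gamma-\tilde\gamma^S)$ to an integer vector. This gives an $\mathcal F_0$-measurable candidate $w^*$ with $\|w^*-\gamma\|^2\le s/n$. By Jensen's inequality,
$$\mathbb E\{-\log\Pi_0(w^*)-H\}_+\le Cs\log(1/\epsilon)=o(H).\tag{S.9}$$

*Step 2: moments of the score.* The function $f_1(x)f_2(x')h\{q_\gamma(x)-q_\gamma(x')\}$ is the harmonic mean of $f_1(x)f_2(x')$ and $f_2(x)f_1(x')$. It is symmetric in $(x,x')$, so $\mathbb E\{W_uh(W_\gamma)\}=0$. Also,
$$h(W_w)-h(W_\gamma)=\tfrac12W_{\gamma-w}+O\{|W_{\gamma-w}|(|W_w|+|W_\gamma|)\}.$$
For $\|w\|\le\rho$, (S.1) and (S.2) now give
$$\mathbb E\,u^\top D_i(w)=\langle u,\gamma-w\rangle_*+O(\rho\|u\|\|\gamma-w\|).\tag{S.10}$$
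Since $|h(y)-1|\le|y|/2$, the variable $u^\top D_i(w)$ is within $C\rho\|u\|$ in $L_4$ of the centred difference of the two batch means of $q_u$. Hence, given $\mathcal F_{i-1}$,
$$\mathbb Ez_i(w)^2=(1+O(\delta))\kappa\|w-w_i\|_*^2,\qquad\|z_i(w)\|_{L_4}\le C\sqrt\kappa\|w-w_i\|\le C\delta.\tag{S.11}$$

*Step 3: the total weight.* Taylor's theorem gives, for all real $z$,
$$e^{z-(1+\epsilon)z^2/2}\le1+z-\epsilon z^2/2+C|z|^3.$$
At $z=z_i(w)$, the last two terms together have nonpositive conditional mean, by (S.11) and $\delta=o(\epsilon)$. Moreover, $\sum_w\Pi_{i-1}(w)z_i(w)=0$ by the definition of $w_i$. Thus $Z_i=\sum_w\Pi_i(w)$ is a supermartingale, and $\mathbb E(\log Z_T)_+\le\mathbb EZ_T\le1$.

*Step 4: conclusion.* Let $y_i=z_i(w^*)-(1+\epsilon)z_i(w^*)^2/2$. Then $\sum_iy_i\le\log Z_T-\log\Pi_0(w^*)$. Combine (S.10) and (S.11) with the identity
$$2\langle w^*-w_i,e_i\rangle_*-\|w^*-w_i\|_*^2=\|e_i\|_*^2-\|w^*-\gamma\|_*^2.$$
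This gives
$$\mathbb E(y_i\mid\mathcal F_{i-1})\ge(1-C\epsilon)\frac\kappa2\|e_i\|_*^2-\frac{C\kappa s}n+(w^*-w_i)^\top\mathbb E(\zeta_i\mid\mathcal F_{i-1}).$$
Replacing $w^*$ by $\gamma$ in the last term costs at most $CT\sqrt{s/n}\sqrt{\kappa H/T}\le C\sqrt{sH}=o(H)$ in total. Summing over $i$ and using (S.9) proves (S.8).

If all $\zeta_i=0$, then $\mathbb EU\le CH$. By (S.11), the martingale sum $\mathcal M=\sum_i\{y_i-\mathbb E(y_i\mid\mathcal F_{i-1})\}$ has $\mathbb E\mathcal M^2\le C(\mathbb EU+s)\le CH$. The last claim follows from
$$U\le C\epsilon U-\log\Pi_0(w^*)+(\log Z_T)_++|\mathcal M|+Cs.\qquad∎$$

### S4. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By (2.1), $\|\gamma\|\le\rho$. Lemma 3 and convexity give
$$\mathbb E(m_0\|\gamma-\hat w\|_*^2-r^2)_+=o(r^2).\tag{S.12}$$

Let $w^\circ$ be the $\langle\cdot,\cdot\rangle_*$-orthogonal projection of $\gamma$ onto the line $\mathbb Ru$. Then $\|w^\circ\|\le\rho$, and $w^\circ=\hat w+\alpha u$ with $\alpha=\langle u,\gamma-\hat w\rangle_*/\|u\|_*^2$. Therefore
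$$\|\tilde w-w^\circ\|\le C\big|\hat d-\langle u,\gamma-\hat w\rangle_*\big|+C|\alpha|\,\big|\hat v-\|u\|_*^2\big|.$$
Given $\hat w$, both $\hat d$ and $\hat v$ have variance $O\{1/(\epsilon n)\}$. Their biases are $O(\rho\|\gamma-\hat w\|)$ and $O(\rho)$, by (S.10) and (S.2). Hence
$$m_0\mathbb E\|\tilde w-w^\circ\|^2\le C/(\epsilon N)+C\rho^2r^2=o(r^2).\tag{S.13}$$

Next write $\hat c=K(\tilde w)-\mathbb E_1q_{\tilde w}+\varrho$. Let $\xi=\mathbb E_1q_{\tilde w}-q_{\tilde w}(X)$, and let a bar denote the average over the observations defining $\hat c$. Jensen's inequality gives $\overline{e^\xi}\ge e^{\bar\xi}$ and $\mathbb E_1e^\xi\ge1$, so
$$|\varrho|\le\big|\overline{e^\xi}-\mathbb E_1e^\xi\big|(1+e^{-\bar\xi}).$$
By (S.1), these factors have $L_4$ norms at most $C\rho/\sqrt{\epsilon n}$ and $C$. Together with the binomial variance bound for $\hat\ell$, this gives
$$\mathbb E\{m_0^2\varrho^2+(\hat\ell-\ell)^2\}\le C/(\epsilon N).\tag{S.14}$$

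Put $e=\gamma-\tilde w$ and
$$\mathcal R=(\sqrt{m_0}\|e\|_*-r)_++\sqrt{m_0}\|\tilde w-w^\circ\|+\|e\|+|\hat\ell-\ell|+m_0|\varrho|.$$
Since $\|\gamma-w^\circ\|_*\le\|\gamma-\hat w\|_*$ and $m_0\to\infty$, (S.12)–(S.14) give $\mathbb E\mathcal R^2=o(r^2)$.

Fix the training sample and a testing size $m$. In the notation of Lemma 2,
$$y=m\|e\|_*^2,\qquad\operatorname{Cov}_1(V,\hat G)=m\langle w^\circ-\tilde w,\tilde w\rangle_*,$$
$$\mathbb E_1V=\ell-\hat\ell-m\varrho+m\{K(\gamma)-K(\tilde w)\}.$$
The last term equals $y/2+\operatorname{Cov}_1(V,\hat G)+O(m\rho^2\|e\|)$. Both $m\rho^2$ and $\operatorname{Var}_1\hat G$ are bounded, so
$$|\operatorname{Cov}_1(V,\hat G)|\le C\mathcal R(\operatorname{Var}_1\hat G)^{1/2},\qquad|\mathbb E_1V-y/2|\le C\mathcal R.$$
Also, $m|K(\gamma)-K(\tilde w)|$ and $|\mathbb E_1V-\mathbb E_2V|$ are at most $Cm\rho\|e\|$. Thus
$$\sigma\le C(\sqrt{m_0}\|e\|+|\hat\ell-\ell|+m_0|\varrho|).\tag{S.15}$$

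Choose $\eta_N\to0$ so slowly that $\mathrm{pr}(\mathcal R>\eta_Nr)\to0$ uniformly over the parameters. Lemma 2(b) holds along every sequence, so it holds uniformly over parameters, sizes $m$ and training samples with $\mathcal R\le\eta_Nr$. For such samples, averaging over $m$ and using (S.3) gives
$$\mathcal E(\hat\phi)\le\bar\Psi\big((\Delta^2-(1+\eta_N)^2r^2)_+\big)-\bar\Psi(\Delta^2)+o(\tau)=\mathcal B+o(\tau).$$
For the other samples, Lemma 2(a) and (S.15) give $\mathcal E(\hat\phi)\le C\tau(1+\mathcal R^2/r^2)$. They contribute $o(\tau)$ to the expectation. ∎

*Proof of Proposition 1.* Under these assumptions, Theorems 3 and 4 of RJQ give $\|\tilde\beta-\beta\|^2+\|\tilde\nabla-\nabla\|_F^2\le Cs\log p/n$ for the CLIPS estimates, with probability $1-O(p^{-L})$. Projection does not increase the error in the coefficient vector.

Outside an event of probability $O(1/N)$, the class counts in the second half are at least half their means. Then (S.14) holds with $\epsilon$ replaced by a constant. The bound (S.15) uses only $\|\tilde w\|,\|\gamma\|\le\rho$. So $\mathbb E\sigma^2\le Cs\log p/N$ off the exceptional events, and Lemma 2(a) with Jensen's inequality completes the proof. ∎

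### S5. The Upper Bound in Theorem 3

Selection on Group IV adds at most $C/\sqrt{\epsilon N}=o(\sqrt\psi)$ to the expected risk. It therefore suffices to show that, at each parameter, one of $\phi'$ and $\phi''$ meets the bound.

*Case 1: $\|\gamma\|\le\rho$ and $|\ell|\le\psi^{1/3}$.* Here $\kappa T=(1+o(1))n/4$ and $B\asymp\epsilon\psi^{-1/2}$.

Condition on the labels and sizes in batch $i$ of Group III. Then $u^\top F_i$ is the centred sum of $q_u$ over $\mathcal X_i'$, plus a remainder. By (S.1) and (S.2), the remainder has $L_4$ norm at most
$$Cm_0\|u\|\{\rho+(Bm_0)^{-1/2}\}=o(\sqrt{m_0}\|u\|).$$
Hence $\|u^\top F_i\|_{L_4}\le C\sqrt{m_0}\|u\|$, which verifies the assumption on $\zeta_i$ in Lemma 3. Lemma 1 also gives
$$\mathbb E|u^\top F_i|\le(1+o(1))\,\omega\sqrt{2m_0/\pi}\,\|u\|_*.\tag{S.16}$$

Let $G_i$ be the Bayes score of $\mathcal X_i'$, and let $M_i'$ be its size. Then
$$G_i=(\hat\ell+w_i^\top F_i)+e_i^\top F_i+R_i,\qquad R_i=\ell-\hat\ell+M_i'(\beta_0+\gamma^\top\bar t_i).$$
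By (S.2),
$$\mathbb E|R_i|\le C\{(\epsilon N)^{-1/2}+\psi^{2/3}+\psi^{1/3}B^{-1/2}\}=o(\sqrt\psi).$$
The set $\mathcal X_i'$ is distributed as the testing set and is independent of $(\hat\ell,w_i,\bar t_i)$. So (2.2) and the definition of $\sigma_i$ give
$$4\,\mathbb E\mathcal E(\phi')\le\frac1T\sum_i\mathbb E(|G_i|-\sigma_iG_i)\le\frac1T\sum_i\mathbb E|e_i^\top F_i|+\frac1\Lambda\mathbb E\sum_ie_i^\top\zeta_i+o(\sqrt\psi).$$
By (S.16) and (S.8), the right side is at most
$$\sup_{z\ge0}\Big\{(1+o(1))\,\omega\sqrt{\frac{2m_0}\pi}\,z-(1-o(1))\frac{nz^2}{8\Lambda}\Big\}+\frac H\Lambda+o(\sqrt\psi)=\frac{4\omega^2\Lambda}{\pi N}+\frac H\Lambda+o(\sqrt\psi).$$
For our choice of $\Lambda$, this equals $4\omega\sqrt{\psi/\pi}+o(\sqrt\psi)$, as required.

*Case 2: all other parameters.* Given the class and the size, $\|G\|_{L_2}\ge c\psi^{1/3}$. This follows from the variance of $G$ if $\|\gamma\|>\rho$, and from its mean otherwise. Splitting at $|G|=\psi^{5/12}$ and using (S.1) and (2.2), we obtain for every $\phi$
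$$\mathrm{pr}(\phi\ne\phi_B)\le C\psi^{1/24}+C\psi^{-5/12}\mathcal E(\phi).\tag{S.17}$$

We use the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose a class of events cuts at most $\mathcal N$ subsets from any $2N'$ points. For a sample of size $N'$, with probability at least $1-1/N$, every event $E$ in the class satisfies
$$|P_{N'}E-PE|\le C(\sqrt{\upsilon PE}+\upsilon),\qquad\upsilon=\log(8N\mathcal N)/N'.$$
Apply this on Group II to the events $\{\phi\ne\mathcal Y=\phi_B\}$ and $\{\phi=\mathcal Y\ne\phi_B\}$, with $\phi$ ranging over the class defining $\phi''$. Sauer's lemma gives $\mathcal N\le2e^{H+s}\{2eN/(s+2)\}^{s+2}$, so $\upsilon\le C\psi\log(1/\psi)$.

Since $\phi_B$ belongs to this class, $\mathcal E(\phi'')\le C\{\upsilon\,\mathrm{pr}(\phi''\ne\phi_B)\}^{1/2}+C\upsilon$ with probability at least $1-1/N$. Combining this with (S.17) gives
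$$\mathbb E\mathcal E(\phi'')\le C(\sqrt\upsilon\,\psi^{1/48}+\upsilon\psi^{-5/12})+1/N=o(\sqrt\psi).\qquad∎$$

### S6. Lower Bounds

In both lower bounds $H/n\to0$ and $s\to\infty$. The latter implies $\log p=o(H)$. Fix $\eta\in(0,1)$, and let $0<\alpha\le1-\eta$.

*The prior.* We form disjoint blocks of monomials in $x_2,\dots,x_p$. First take $s_l-1$ blocks, each of $\lfloor(p-1)/s_l\rfloor$ linear monomials.

If $s_q\ge1$, put $L=\lceil\sqrt{s_q}\log(p^2/s_q)\rceil$. Take disjoint groups $I_1,\dots,I_L,I_1',\dots,I_L'$, each of $\lfloor(p-1)/(2L)\rfloor$ variables. Choose $s_q$ cells of an $L\times L$ array with at most $\lceil s_q/L\rceil$ in each row and column, by filling cyclic diagonals. Cell $(i,i')$ gives the block $\{x_jx_k:j\in I_i,\ k\in I'_{i'}\}$.

The logarithms of all the block sizes sum to $(1+o(1))H$. Choose one monomial uniformly from each block, independently across blocks. If the block has size $b$, give that monomial the coefficient $\{2\alpha\log b/(n\pi_1\pi_2)\}^{1/2}$. The resulting vector $v$ has a nonrandom norm, with
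$$m_0\|v\|^2=(1+o(1))\alpha r^2.$$
Each variable occurs in at most $\lceil s_q/L\rceil\le1+o(\sqrt{s_q})$ chosen products. Since $\log p=o(H)$, the matrix of the quadratic part of $q_v$ has operator norm $o(\|v\|)$.

Let $g_0$ be the $N(0,I_{p-1})$ density, and let $g_w\propto g_0e^{q_w}$. Coordinates $2,\dots,p$ have density $g_{\pi_2v}$ in Class 1 and $g_{-\pi_1v}$ in Class 2. The first coordinate is independent of them. It is $N(\sqrt{x/m_0},1)$ in Class 1 and $N(0,1)$ in Class 2, where $x\ge0$ is specified below and $x/m_0\to0$.

Since $\|v\|\to0$, these parameters lie in $\Theta$ for large $N$. Uniformly in $v$, they satisfy $\Delta^2=x+(1+o(1))\alpha r^2$.

**Lemma 4.** *Under this prior, let $P$ be the conditional probability that the testing set is from Class 1, given the training sample, the testing size and coordinates $2,\dots,p$ of the testing set. Then $\mathbb E(P-\pi_1)^2=o(r^2)$.*

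*Proof.* The first coordinates of the training sample carry no information on $v$, so we omit them. Consider $a_1$ observations from Class 1 and $a_2$ from Class 2. Let $\mathcal K(a_1,a_2)$ be the Kullback–Leibler divergence of their mixture law from $g_0^{\otimes(a_1+a_2)}$. We first show that
$$\mathcal K(a_1,a_2)=o(H)\quad\text{uniformly for }a_k\le(1+\eta)n\pi_k.\tag{S.18}$$

Let $\Xi$ be $\pi_2$ times the Class 1 sum of $t(X)$, minus $\pi_1$ times the Class 2 sum. The likelihood ratio at a coefficient vector $w$ is $\exp\{w^\top\Xi-\Gamma(w)\}$, where $\Gamma$ is the log normalizer. Put $\nu=a_1\pi_2^2+a_2\pi_1^2\le(1+\eta)n\pi_1\pi_2$.

The monomials in the blocks are centred and orthonormal under $g_0$. For small $w$ supported on them, the argument for $K$ in Section S1 shows that $\Gamma(w)-\nu\|w\|^2/2$ is $O(n\|w\|^3)$ and has gradient $O(n\|w\|^2)$. Note that $n\|v\|^3=o(H)$.

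Fix the true $v$, with support $S$. Let $v'$ be an independent draw from the prior, and write $v'=v'_S+v'_{S^c}$. Since $v^\top v'_S=\|v'_S\|^2$ and $\mathbb E_v\Xi$ is the gradient of $\Gamma$ at $v$,
$$v'^\top\Xi-\Gamma(v')\le\sum_{j\in S}v_j|\Xi_j-\mathbb E_v\Xi_j|+\frac\nu2\|v'_S\|^2+\Big\{v_{S^c}'^\top\Xi-\frac\nu2\|v'_{S^c}\|^2\Big\}+o(H).$$
The first sum does not involve $v'$, and its mean is at most $C\sqrt{ns}\,\|v\|=o(H)$. The exponential of the term in braces has mean
$$\exp\{\Gamma(v+v'_{S^c})-\Gamma(v)-\nu\|v'_{S^c}\|^2/2\}=e^{o(H)}.$$
Jensen's inequality therefore gives
$$\mathcal K(a_1,a_2)\le o(H)+\log\mathbb E_{v'}e^{\nu\|v'_S\|^2/2}\le o(H)+s\log2.$$
For the last step, a block of size $b$ has a match with probability $1/b$, and a match contributes at most $(1+\eta)\alpha\log b\le\log b$ to the exponent. This proves (S.18).

By the chain rule, $\mathcal K(a_1+1,a_2)-\mathcal K(a_1,a_2)$ is the expected divergence from $g_0$ of the posterior mean of $g_{\pi_2v}$. By Jensen's inequality, it is nondecreasing in $a_1$. So $\mathcal K$ is convex in $a_1$, and likewise in $a_2$.

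Outside an event of probability $O(1/N)=o(r^2)$, the training sample has $a_k\le(1+\eta/2)n\pi_k$ observations in Class $k$. Condition on such labels and sizes, and on the testing size $m$. Let $Q_k$ be the predictive law of coordinates $2,\dots,p$ of a Class $k$ testing set. With $J=\lfloor\eta C_\pi N/(2C_m)\rfloor$, convexity and (S.18) give
$$\mathbb E\,\mathrm{KL}(Q_1\|g_0^{\otimes m})=\mathcal K(a_1+m,a_2)-\mathcal K(a_1,a_2)\le\mathcal K(a_1+Jm,a_2)/J=o(H/N).$$
The same holds for $Q_2$. The conditional mutual information between the testing label and these coordinates is at most $\sum_k\pi_k\mathbb E\,\mathrm{KL}(Q_k\|g_0^{\otimes m})$. By Pinsker's inequality, it is at least $2\mathbb E(P-\pi_1)^2$. ∎

*Proof of Theorem 2.* Take $\alpha=\min(1-\eta,\Delta_N^2/r^2)$ and $x=\Delta_N^2-\alpha r^2$. Then $\Delta/\Delta_N\to1$ uniformly in $v$.

Write $\Psi_P$ for $\Psi$ with class probabilities $(P,1-P)$. Given the label and the size, the first coordinates of the testing set are independent of everything else and have a known law. So the prior average of the risk of any classifier is at least $\mathbb E\Psi_P(xM/m_0)$.

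The map $P\mapsto\Psi_P(y)$ is 1-Lipschitz. On $[C_\pi/2,1-C_\pi/2]$, its second derivative is at most $C/\sqrt y$ in absolute value. Since $\mathbb E(P\mid M)=\pi_1$,
$$\mathbb E\Psi_P(xM/m_0)\ge\bar\Psi(x)-\min\big\{\mathbb E|P-\pi_1|,\ C(1+x^{-1/2})\mathbb E(P-\pi_1)^2\big\}=\bar\Psi(x)-o(\tau).$$
Here we apply Lemma 4, using the first term when $\Delta_N\le2r$ and the second otherwise.

The posterior log odds given only the first coordinates has risk exactly $\bar\Psi(x)$. It satisfies the assumptions of Lemma 2(b): the remainder $V$ is independent of it, and $\mathbb E_1V=(1+o(1))\operatorname{Var}_1V/2$ by (S.2). Hence $R_B=\bar\Psi(\Delta^2)+o(\tau)$, uniformly in $v$.

For some $v$, therefore,
$$\mathbb ER(\phi)-R_B-\mathcal B\ge\bar\Psi(x)-\bar\Psi((\Delta^2-r^2)_+)-o(\tau).$$
If $x=0$, both arguments of $\bar\Psi$ vanish for large $N$. Otherwise $x=\Delta^2-(1-\eta+o(1))r^2$, and (S.3) bounds the right side below by $-(C\sqrt\eta+o(1))\tau$. Letting $\eta\to0$ slowly completes the proof. ∎

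*Proof of the lower bound in Theorem 3.* Take $\pi_1=1/2$, $x=0$ and $\alpha=1-\eta$, so that $r^2=8H/N\to0$. By Lemma 4, the prior average of the risk of any classifier is at least $\mathbb E\min(P,1-P)=1/2-o(r)$.

Given the class and $M=m$, the score $G$ has mean $O(r^2)$ and variance $(1+o(1))\alpha r^2m/m_0$. In the diagonal form (S.4) of its centred version, $\max_j|\lambda_j|=o(\|v\|)$. By (S.5), the standardized $G$ is asymptotically normal, uniformly in $v$ and $m\ge1$. Therefore
$$\frac12-R_B=\frac12\mathbb E|\tanh(G/2)|=\frac14\mathbb E|G|+O(r^3)=(1+o(1))\,\omega\sqrt{\frac{(1-\eta)H}{\pi N}}.$$
Since $\eta$ is arbitrary, the lower bound follows. ∎
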